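\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{#1}}\par\nopagebreak\smallskip}
\newcommand{\one}{\mathbf 1}

\title{The Double Descent Equations for Binary Classification:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abeykoon, Beknazaryan and Sang give four equations for the limiting weight norm, overlap and bias of a two-layer ReLU classifier trained with square loss on a Gaussian mixture. As a statement about the minimizer of the ReLU risk their theorem is false: we disprove both the predicted norm and the predicted test error. The equations do hold for the minimizer of the scalar function from which they were derived. They also hold for the empirical risk minimizer when the activation $(z+|z|)/2$ is replaced by $z/2$. We prove both facts, with almost sure convergence, from rotation invariance and the law of large numbers. The main observation is that, in a suitable orthonormal basis, the trained weights converge to a geometric sequence.
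\end{abstract}

\section{Introduction}
The test error of a trained model need not vary monotonically with the size of the model or of the sample. It often has a peak where the model first becomes able to fit the training data exactly. Belkin, Hsu, Ma and Mandal \cite{BHMM} named this behavior double descent.

A mixture of two Gaussian clusters is one of the simplest settings in which the whole curve can be computed. The sample size $n$ and the dimension $d$ grow with $n/d\to\alpha$, and the error depends only on three numbers: the squared norm $r$ of the weights, their overlap $s$ with the cluster center, and the bias $b$. The main result of Abeykoon, Beknazaryan and Sang \cite[Theorem 5.1]{ABS} is a system of equations for the limits of these numbers in a network with one ReLU unit. This paper corrects that result and gives an elementary proof of the corrected statement.

\subsection{Various routes to the limiting error}
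The first route is Gaussian comparison. Mignacco et al.\ \cite[Theorem 1]{MF} treat linear classifiers with a convex loss by Gordon's inequalities, in the form of the Convex Gaussian Min-max Theorem (CGMT) \cite{TOH}. One dualizes the loss, compares with an auxiliary problem, finds the limit of that problem and transfers the answer back. The argument of \cite{ABS} follows this plan. See \cite{ML} for related results on general losses.

The second route is spectral. Dobriban and Wager \cite{DW} and Wang and Jiang \cite{WJ} study regularized discriminant analysis, whose weight vector is parallel to that of ridge least squares. They allow general covariances. Even for identity covariance, this route needs the Marchenko--Pastur limit of a resolvent trace, the limit of its derivative, and concentration of quadratic forms.

Our route comes from numerical linear algebra. Bidiagonalization is due to Golub and Kahan \cite{GK}, and Eld\'en \cite{E} used it to compute regularized least squares solutions. Its effect on Gaussian matrices is classical \cite{T,S,DE}. Bloemendal and Vir\'ag \cite{BV} use the fact that a rank-one spike changes only the first entry, and the matrix we arrive at is theirs. Closest in method are \cite{DT} and \cite{PT}, which analyze iterative linear solvers through the entrywise limit of the bidiagonal matrix. We know of no earlier use of this reduction for the classification problem.

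\subsection{Our contribution}
The theorem of \cite{ABS} cannot be proved as printed. Its statement refers to the ReLU risk, while its equations come from minimizing a scalar function $\omega^{(d)}_\lambda$. These are different problems, and we show the following.
\begin{itemize}
\item For the minimizer of the ReLU risk, the theorem is false (Theorems \ref{norm} and \ref{error}).
\item For the minimizer of the empirical risk with activation $z/2$, all its conclusions hold with the equations unchanged (Theorem \ref{main}(i)).
\item For the minimizer of $\omega^{(d)}_\lambda$, the asserted limits hold as well (Theorem \ref{main}(ii)).
\end{itemize}
The limits in the second item are a special case of \cite{MF}, so what is new there is the proof. We rotate the data until the normal equations become a three-term recurrence, and check that a geometric sequence solves it. This needs no duality, comparison inequality, spectral limit or differentiation of a limit. The third item is proved separately, by one application of the Cauchy--Schwarz inequality.

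\section{Two layer neural network and its activation function}
\subsection{Student model}
For weights $\beta\in\mathbb R^d$, a bias $b\in\mathbb R$ and an activation $\sigma$, put
\[
f(x)=\sigma\big(x^T\beta/\sqrt d+b\big).
\]
The predicted label is $1$ if $f(x)>0$ and $-1$ otherwise. We consider the ReLU $\sigma(z)=z_+=\max(z,0)$ and its linear part $\sigma(z)=z/2$. For given $(\beta,b)$ they predict the same labels, but training selects different $(\beta,b)$.

\subsection{Teacher model}
The training data are
\[
x_i=y_i\,\eta/\sqrt d+\epsilon_i,\qquad 1\le i\le n.
\]
Here $\eta$ and the $\epsilon_i$ are standard Gaussian vectors in $\mathbb R^d$, the label $y_i$ equals $\pm1$ with probability $\rho_{\pm1}\in(0,1)$, and all these variables are independent. We write $X$ and $E$ for the $n\times d$ matrices with rows $x_i^T$ and $\epsilon_i^T$, $y$ for the vector of labels, and $\one$ for a vector of ones.

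\subsection{Loss and risk}
With the square loss $l(v)=\frac12(1-v)^2$, the empirical risk is
\begin{equation}\label{risk}
\hat R_n(\beta,b)=\sum_{i=1}^n l\big(y_if(x_i)\big)+\frac\lambda2\|\beta\|^2
=\frac12\sum_{i=1}^n\big(y_i-f(x_i)\big)^2+\frac\lambda2\|\beta\|^2 .
\end{equation}
As in \cite{ABS}, we take $\lambda>0$ and optimize the bias together with the weights.

\subsection{Asymptotic setting and fixed quantities}
Throughout, $d\to\infty$ and $n/d\to\alpha\in(0,\infty)$. Put
\[
r=\frac{\|\beta\|^2}{d},\qquad s=\frac{\beta^T\eta}{d},\qquad
\kappa=4\lambda,\qquad \mu=\rho_1-\rho_{-1},\qquad \tau=\sqrt{\alpha(1-\mu^2)} .
\]
All limits of random variables are almost sure. In Section \ref{train} the only probabilistic limits concern averages of order $d$ i.i.d.\ variables with finite fourth moment, and centered Gaussians of variance $O(1/d)$. Their fourth central moments are $O(d^{-2})$. The Borel--Cantelli lemma therefore applies however the samples for different $d$ are coupled.

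\section{Generalization}
Let $R$ be the probability of misclassifying a new sample, given $\eta$ and the training data, and let $\Phi$ be the standard normal distribution function. The following formula appears in \cite{MF} and \cite{ABS}.

\begin{theorem}\label{gen}
For either activation, if $r>0$ then
\begin{equation}\label{R}
R=R(r,s,b)=1-\rho_1\Phi\Big(\frac{s+b}{\sqrt r}\Big)-\rho_{-1}\Phi\Big(\frac{s-b}{\sqrt r}\Big).
\end{equation}
\end{theorem}
\begin{proof}
For a new sample $x$ with label $\pm1$, the score $x^T\beta/\sqrt d+b$ has law $\mathcal N(b\pm s,r)$. The prediction is its sign.
\end{proof}

\section{Regularized empirical risk}\label{train}
We first solve the equations of \cite{ABS}. We then show that each of the two minimization problems leads to their solution, and collect the results in Theorem \ref{main}.

\subsection{The limiting equations}\label{eqs}
Let $g\in\mathbb R^n$ be a standard Gaussian vector independent of $(\eta,E,y)$. Given $r,s,b$ and $\gamma>0$, define $w_i$ and $v_i$ by
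\begin{equation}\label{wv}
w_i=s+y_ib+\sqrt r\,g_i,\qquad \gamma\, l'(v_i)+v_i=w_i/2 .
\end{equation}
The system in \cite[Theorem 5.1]{ABS}, for unknowns with $r,\gamma>0$, is
\begin{equation}\label{system}
\begin{aligned}
\frac{\alpha}{\sqrt r}\lim\frac1n\sum_i g_i(w_i-2v_i)&=1-4\lambda\gamma,
&\qquad -\alpha\lim\frac1n\sum_i(w_i-2v_i)&=s,\\
\lim\frac1n\sum_i y_i(w_i-2v_i)&=0,
&\alpha\lim\frac1n\sum_i(w_i-2v_i)^2&=r-s^2 .
\end{aligned}
\end{equation}
Put $p=\gamma/(1+\gamma)$. Since $l'(v)=v-1$, we have $w_i-2v_i=p(w_i-2)$. Each average in \eqref{system} is thus a polynomial in $\sqrt r,s,b,p$ and the averages of $y_i,\ g_i,\ y_ig_i,\ g_i^2$, which tend to $\mu,0,0,1$. In particular, the limits are unchanged if $(r,s,b,\gamma)$ is replaced inside the averages by a random sequence converging to it. The system becomes
\begin{equation}\label{alg}
\alpha p=1-\kappa\gamma,\qquad s=\alpha p(2-s-\mu b),\qquad b=\mu(2-s),\qquad r-s^2=p^2M,
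\end{equation}
where
\begin{equation}\label{M}
M=\lim\frac1d\sum_i(w_i-2)^2=\tau^2(2-s)^2+\alpha\big(b-\mu(2-s)\big)^2+\alpha r .
\end{equation}

The function $\kappa\gamma+\alpha\gamma/(1+\gamma)$ increases from $0$ to $\infty$, so the first equation has exactly one positive root $\gamma^*$. It satisfies
\begin{equation}\label{gamma}
\frac1{\gamma^*}=\kappa+\frac{\alpha}{1+\gamma^*}.
\end{equation}
Put $p^*=\gamma^*/(1+\gamma^*)$ and $q=\sqrt\alpha\,p^*$. Then $q^2=p^*(1-\kappa\gamma^*)<1$. The second and third equations give $s=\tau^2p^*(2-s)$, and the fourth then reads $(1-q^2)r=s^2+s^2/\tau^2$. Hence \eqref{system} has exactly one solution, given by $\gamma^*$ and
\begin{equation}\label{star}
s^*=\frac{2\tau^2}{\tau^2+1+1/\gamma^*},\qquad b^*=\mu(2-s^*),\qquad
r^*=\frac{(s^*)^2(1+\tau^{-2})}{1-q^2}.
\end{equation}

\subsection{Empirical risk minimization procedure}\label{erm}
Take $\sigma(z)=z/2$ and put $\theta=\beta/\sqrt d$. Then $r=\|\theta\|^2$, $s=\eta^T\theta/\sqrt d$ and
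\begin{equation}\label{ridge}
\frac8d\hat R_n=\frac1d\|2y-b\one-X\theta\|^2+\kappa\|\theta\|^2 .
\end{equation}
Let $(\theta,b)$ be the minimizer of this strictly convex quadratic. We show that $(r,s,b)\to(r^*,s^*,b^*)$.

\step{Moving the signal into one row}
Condition on the labels, and let $\bar y$ be their mean. Put $\tau_d=\|y-\bar y\one\|/\sqrt d$, so that $\tau_d\to\tau>0$. For large $d$, choose an orthonormal basis $o_0,\dots,o_{n-1}$ of $\mathbb R^n$ that depends only on $y$, with
\[
o_0=\one/\sqrt n,\qquad o_1=(y-\bar y\one)/(\tau_d\sqrt d).
\]
The vectors $\zeta_k=E^To_k$ and $\eta$ are independent standard Gaussians. The optimal bias cancels the $o_0$-coordinate of the residual in \eqref{ridge}, so
\[
b=\bar y(2-s)-\zeta_0^T\theta/\sqrt n .
\]
The other coordinates show that $\theta$ minimizes
\begin{equation}\label{reduced}
\|2\tau_de_1-A\theta\|^2+\kappa\|\theta\|^2,
\end{equation}
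where $\sqrt d\,A$ has first row $\xi=\tau_d\eta+\zeta_1$ and remaining rows $\zeta_2,\dots,\zeta_{n-1}$.

Put $\xi'=\eta-\tau_d\zeta_1$, so that $\eta=(\tau_d\xi+\xi')/(1+\tau_d^2)$. The Gaussian vectors $\xi'$ and $\zeta_0$ are uncorrelated with the rows of $A$, hence independent of $A$ and of $\theta$. Comparison with $\theta=0$ gives $\|\theta\|^2\le4\tau_d^2/\kappa$. Given $A$, the variables $\xi'^T\theta/\sqrt d$ and $\zeta_0^T\theta/\sqrt n$ are therefore centered Gaussians of variance $O(1/d)$. Thus
\begin{equation}\label{sb}
s=\frac{\tau_d}{1+\tau_d^2}(A\theta)_1+o(1),\qquad b=\bar y(2-s)+o(1).
\end{equation}

\step{Rotating to bidiagonal form}
Multiply $A$ on the right by an orthogonal matrix that turns its first row into $(a_1,0,\dots,0)$, with $a_1\ge0$. Then apply an orthogonal matrix to the rows below the first, so that the first column becomes $(a_1,c_1,0,\dots,0)^T$, with $c_1\ge0$. Each rotation is chosen as a function of the vector being aligned, which is independent of the other entries it acts on. By rotation invariance, the block left after deleting the first row and column again has i.i.d.\ $\mathcal N(0,1/d)$ entries, and we can repeat the procedure on it.

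Fix $K\ge2$ and perform $K+1$ rounds. This gives orthogonal matrices $U,V$ with $Ue_1=e_1$ such that the first $K+1$ rows and columns of $B=UAV$ have the form
\[
B=\begin{pmatrix}a_1&&&\\ c_1&a_2&&\\ &c_2&a_3&\\ &&\ddots&\ddots\end{pmatrix},
\qquad
\begin{aligned}
d\,a_1^2&\sim(1+\tau_d^2)\chi^2_d,\\
d\,a_k^2&\sim\chi^2_{d-k+1}\quad(k\ge2),\\
d\,c_k^2&\sim\chi^2_{n-1-k}.
\end{aligned}
\]
By the law of large numbers, $a_1\to\sqrt{1+\tau^2}$, $a_k\to1$ for $k\ge2$, and $c_k\to\sqrt\alpha$.

Put $\psi=V^T\theta$. Then $\|\psi\|^2=r$ and $a_1\psi_1=(A\theta)_1$, so neither $\|\psi\|$ nor $\psi_1$ depends on $K$. The normal equations of \eqref{reduced} are
\begin{equation}\label{normal}
H\psi=2\tau_da_1e_1,\qquad H=B^TB+\kappa I .
\end{equation}
For $k\le K$, with the first term omitted when $k=1$,
\begin{equation}\label{cols}
He_k=a_kc_{k-1}e_{k-1}+(a_k^2+c_k^2+\kappa)e_k+a_{k+1}c_ke_{k+1}.
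\end{equation}

\step{Finding the asymptotics of $r$, $s$ and $b$}
Replacing the coefficients of \eqref{normal} by their limits gives the recurrence
\begin{equation}\label{rec}
\begin{aligned}
(\tau^2+1+\alpha+\kappa)\phi_1+\sqrt\alpha\,\phi_2&=2\tau\sqrt{1+\tau^2},\\
\sqrt\alpha\,\phi_{k-1}+(1+\alpha+\kappa)\phi_k+\sqrt\alpha\,\phi_{k+1}&=0\qquad(k\ge2).
\end{aligned}
\end{equation}
By \eqref{gamma},
\begin{equation}\label{q}
1+\alpha+\kappa-\sqrt\alpha\,q=1+1/\gamma^*=\sqrt\alpha/q .
\end{equation}
Hence \eqref{rec} is solved by the geometric sequence
\[
\phi_k=t(-q)^{k-1},\qquad t=\frac{2\tau\sqrt{1+\tau^2}}{\tau^2+1+1/\gamma^*}=s^*\sqrt{1+\tau^{-2}} .
\]
Let $\phi^K=(\phi_1,\dots,\phi_K,0,\dots,0)^T\in\mathbb R^d$. By \eqref{normal} and \eqref{cols}, the vector $H(\phi^K-\psi)$ is supported on the first $K+1$ coordinates. By \eqref{rec}, it converges to $\sqrt\alpha\,(\phi_Ke_{K+1}-\phi_{K+1}e_K)$. Since $\|H^{-1}\|\le1/\kappa$,
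\[
\limsup_{d\to\infty}\|\psi-\phi^K\|\le\frac{2\sqrt\alpha\,t}{\kappa}\,q^{K-1}.
\]
As $K$ is arbitrary and $q<1$, we get
\[
\psi_1\to t,\qquad r=\|\psi\|^2\to\frac{t^2}{1-q^2}=r^*.
\]
Now \eqref{sb} gives $s\to\tau t/\sqrt{1+\tau^2}=s^*$ and $b\to\mu(2-s^*)=b^*$, as claimed.

\subsection{Minimizing the scalar function $\omega^{(d)}_\lambda$}\label{scalar}
Let $h\in\mathbb R^d$ be a further independent standard Gaussian vector. For $s^2\le r$ put
\[
u=\sqrt{r-s^2},\qquad u_d=u-s\,\eta^Th/d,\qquad M_d=\frac1d\sum_i(w_i-2)^2 .
\]
In \cite{ABS}, the quantity $\gamma>0$ and the function to be minimized are defined by \eqref{wv} together with
\begin{equation}\label{omega}
\gamma=\frac{u_d\sqrt d}{2\|l'(v)\|},\qquad
\omega^{(d)}_\lambda(r,s,b)=\frac{\lambda r}2+\frac1d\sum_il(v_i).
\end{equation}
Since $l'(v_i)=(w_i-2)/(2+2\gamma)$, these definitions amount to
\begin{equation}\label{omega2}
\frac{\gamma}{1+\gamma}=\frac{u_d}{\sqrt{M_d}},\qquad
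8\,\omega^{(d)}_\lambda=F_d:=\kappa r+\big(\sqrt{M_d}-u_d\big)_+^2
\end{equation}
on the domain $0<u_d<\sqrt{M_d}$, where a positive $\gamma$ exists. We first minimize $F_d$ over all $(r,s,b)$ with $s^2\le r$.

By the law of large numbers, $F_d\to F:=\kappa r+(\sqrt M-u)_+^2$ uniformly on compact sets. On the set where $F_d\le F_d(0,0,0)=4n/d$, the quantities $r$, $s$, $u_d$ and $M_d$ are, in this order, bounded uniformly for large $d$. So is $b$, because
\[
|b|\sqrt n\le\sqrt{dM_d}+|2-s|\sqrt n+\sqrt r\,\|g\| .
\]
Hence minimizers of $F_d$ exist and stay bounded, and all their limit points minimize $F$.

The Cauchy--Schwarz inequality gives
\[
M\le\big((\sqrt M-u)_++u\big)^2\le(1+\gamma^*)\Big((\sqrt M-u)_+^2+\frac{u^2}{\gamma^*}\Big),
\]
with equality throughout exactly when $u=p^*\sqrt M$. Therefore
\[
F\ge\kappa r+\frac{M}{1+\gamma^*}-\frac{r-s^2}{\gamma^*}
=\frac{s^2}{\gamma^*}+\frac{\tau^2(2-s)^2+\alpha\big(b-\mu(2-s)\big)^2}{1+\gamma^*},
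\]
where $r$ has canceled by \eqref{gamma}. The last expression has the unique minimizer $(s^*,b^*)$. At that point the condition for equality is the fourth equation of \eqref{alg}, which holds exactly for $r=r^*$. So $(r^*,s^*,b^*)$ is the only minimizer of $F$, and every sequence of minimizers of $F_d$ converges to it.

We can now state the corrected theorem.

\begin{theorem}\label{main}
Let $\alpha>0$, $\lambda>0$ and $0<\rho_1<1$, and let $l$ be the square loss. The system \eqref{system} has a unique solution $(r^*,s^*,b^*,\gamma^*)$ with $r^*,\gamma^*>0$, given by \eqref{gamma} and \eqref{star}. Suppose that either
\begin{itemize}
\item[(i)] $(r,s,b)$ comes from the minimizer of the risk \eqref{risk} with $\sigma(z)=z/2$, or
\item[(ii)] $(r,s,b)$ is a minimizer of $\omega^{(d)}_\lambda$.
\end{itemize}
Let $\gamma$ be given by \eqref{wv} and \eqref{omega}. Almost surely, these quantities exist for all large $d$, and
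\[
(r,s,b,\gamma)\to(r^*,s^*,b^*,\gamma^*),\qquad R(r,s,b)\to R^*:=R(r^*,s^*,b^*).
\]
\end{theorem}

\begin{proof}
The system was solved in Section \ref{eqs}. Sections \ref{erm} and \ref{scalar} give $(r,s,b)\to(r^*,s^*,b^*)$ in case (i) and for the minimizers of $F_d$. Along any such sequence, the fourth equation of \eqref{alg} shows that eventually $r>s^2$, and that $u_d/\sqrt{M_d}\to p^*\in(0,1)$. By \eqref{omega2}, $\gamma$ is eventually defined and tends to $\gamma^*$. In particular, the minimizers of $F_d$ eventually lie in the domain of $\omega^{(d)}_\lambda$, so they are exactly its minimizers. The last limit follows from the continuity of \eqref{R}.
\end{proof}

\section{Theoretical generalization error for square loss}
\subsection{Double descent for the linear activation}
For $\rho_1=1/2$ we have $\tau^2=\alpha$ and $b^*=0$, so
\begin{equation}\label{curve}
R^*=\Phi\left(-\sqrt{\frac{\alpha(1-q^2)}{1+\alpha}}\right).
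\end{equation}
By \eqref{q}, $q+1/q=(1+\alpha+4\lambda)/\sqrt\alpha$. As $\lambda\to0$, this gives $q^2\to\min(\alpha,1/\alpha)$. The peak of the error at $\alpha=1$ is thus the point where the geometric sequence stops decaying. Increasing $\lambda$ lowers $q$, and with it the error.

\subsection{The weight norm for the ReLU activation}
The derivation in \cite{ABS} writes the ReLU as $(z+|z|)/2$. The term containing $|z|$ depends on the Gaussian noise, but it is placed in the part of the objective that the CGMT requires to be independent of that noise. It is then absent from $\omega^{(d)}_\lambda$, which leaves $z/2$. We now show that the omission changes the answer.

The ReLU risk attains its minimum. Indeed, on a sublevel set $\beta$ is bounded and $b$ is bounded above, and the risk no longer depends on $b$ once $b$ is so negative that all outputs vanish. Let $n_\pm$ be the number of labels equal to $\pm1$, and write $f_i=f(x_i)$.

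\begin{theorem}\label{norm}
Every minimizer of \eqref{risk} with $\sigma(z)=z_+$ satisfies $r\le n_+/(4\lambda d)$. For $\alpha=1$, $\lambda=1/8$ and $\rho_1=1/2$ it follows that, almost surely,
\[
\limsup r\le1<\frac{32}{27}=r^* .
\]
\end{theorem}
\begin{proof}
For $0\le c\le1$ we have $\hat R_n(c\beta,cb)=\frac12\sum_i(y_i-cf_i)^2+\frac\lambda2c^2\|\beta\|^2$. This is smallest at $c=1$, so its derivative there is at most zero:
\[
\lambda\|\beta\|^2\le\sum_if_i(y_i-f_i).
\]
A term with $y_i=1$ is at most $1/4$. A term with $y_i=-1$ is at most $0$, since $f_i\ge0$. This proves the bound. For the stated parameters, \eqref{gamma} and \eqref{star} give $\gamma^*=1$, $q=1/2$, $s^*=2/3$ and $r^*=32/27$.
\end{proof}

The proof only shrinks $(\beta,b)$. The counterexample therefore persists if one imposes a bound on each $|\beta_j|$, requires $s\ge0$, or fixes the bias at $b^*=0$.

\subsection{The test error for the ReLU activation}
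The error is unchanged when $(\beta,b)$ is multiplied by a positive constant, so Theorem \ref{norm} leaves open whether $R^*$ is still correct. To settle this we use one outside result \cite[Theorem II.13]{DS}. For $n\le d$ and $x>0$, with probability at least $1-2e^{-x^2/2}$, all singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt n+x$ of $\sqrt d$.

\begin{theorem}\label{error}
Let $\lambda=1/8$ and $\rho_1=1/2$. For every sufficiently small $\alpha>0$, almost surely, any sequence of minimizers of \eqref{risk} with $\sigma(z)=z_+$ satisfies
\[
\liminf b\ge1/5>0=b^*\qquad\text{and}\qquad\liminf R>R^* .
\]
\end{theorem}
\begin{proof}
We have $X=E+y\eta^T/\sqrt d$ and $\|y\eta^T\|/d\to\sqrt\alpha$. By the quoted bound with $x=\sqrt n/2$, the singular values of $X/\sqrt d$ eventually lie within $3\sqrt\alpha$ of $1$. Thus $G=XX^T/d$ satisfies $\|G-I\|\le\delta:=6\sqrt\alpha+9\alpha$. The constants in $O(\delta)$ below are absolute.

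Consider the trial point $\beta_0=X^Ty/(2\sqrt d)$, $b_0=1/2$. Its vector of scores $(Gy+\one)/2$ lies within $\delta\sqrt n/2$ of $(y+\one)/2$, and $\|\beta_0\|^2\le(1+\delta)n/4$. Since $\sigma$ is $1$-Lipschitz,
\[
2\hat R_n(\beta_0,b_0)\le\big(\sqrt{n_-}+\delta\sqrt n/2\big)^2+\frac{(1+\delta)n}{32}
=n_-+n\Big(\frac1{32}+O(\delta)\Big).
\]
Now let $(\beta,b)$ be a minimizer and put $f^+=(f_i)_{y_i=1}$. Each negative label contributes at least $1$ to $2\hat R_n$, so
\[
D:=\|\one-f^+\|^2+\tfrac18\|\beta\|^2\le n\Big(\frac1{32}+O(\delta)\Big).
\]
On the other hand, $\|f^+\|\le b_+\sqrt{n_+}+\sqrt{1+\delta}\,\|\beta\|$. The triangle and Cauchy--Schwarz inequalities give
\[
(1-b_+)\sqrt{n_+}\le\|\one-f^+\|+\sqrt{1+\delta}\,\|\beta\|\le\sqrt{(9+8\delta)D}.
\]
As $n_+/n\to1/2$, we obtain $\limsup(1-b_+)\le3/4+O(\delta)$. Hence, if $\alpha$ is small, eventually $b\ge1/5$.

Theorem \ref{norm} gives $\limsup r\le\alpha$, and $s\le\sqrt r\,\|\eta\|/\sqrt d$. If $r=0$ then $R=1/2$. Otherwise \eqref{R} gives $R\ge\frac12-\frac12\Phi\big((s-b)/\sqrt r\big)$. Therefore
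\[
\liminf R\ge\frac12-\frac12\Phi\Big(1-\frac1{5\sqrt\alpha}\Big)=\frac12-o(\sqrt\alpha)\qquad(\alpha\to0).
\]
By \eqref{curve} and $q^2\le\alpha$, we have $R^*=\frac12-(1+o(1))\sqrt{\alpha/(2\pi)}$, which is smaller for small $\alpha$.
\end{proof}

\section{Conclusion}
The equations of \cite[Theorem 5.1]{ABS} describe ridge least squares classification. They hold for that classifier, and for the scalar problem from which they were derived, for all $\alpha>0$, $\lambda>0$ and $0<\rho_1<1$. In the bidiagonal basis the equation for $\gamma^*$ is the characteristic equation of a three-term recurrence, and $r^*$ is the sum of a geometric series.

For the ReLU risk, the predicted norm, bias and test error are all incorrect in general. We have not determined the true limits for that nonconvex problem.

\end{document}
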